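\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ADL}{\ensuremath{\mathrm{ADL}}}
\newcommand{\concepts}{\mathrm{X}}
\newcommand{\roles}{\mathrm{R}}
\newcommand{\names}{\mathrm{N}}
\newcommand{\id}{\mathtt{id}}
\newcommand{\abook}{\mathcal{A}}
\newcommand{\tbook}{\mathcal{T}}
\newcommand{\akb}{\mathcal{K}}
\newcommand{\ite}[3]{(#1\,?\,#2:#3)}
\newcommand{\cond}[3]{[#3](#1\mid #2)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\MIX}{\ensuremath{\mathrm{MIX}}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\Inh}{\mathrm{Inh}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Consistency in Aleatoric Description Logic without Acyclicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

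\begin{document}
\maketitle

\begin{abstract}
The aleatoric description logic of French and Smoker treats concepts and roles as biased dice.
They state a PSPACE bound for the consistency of simple knowledge bases with acyclic terminologies, and leave cyclic terminologies open.
This paper replaces acyclicity by a count of marginalisation axioms, and finds the exact threshold for decidability.
If each role other than identity has at most one marginalisation axiom, then consistency is \ER-complete, and so in PSPACE.
This holds for arbitrary cycles and simple assertions (names being distinct and inhabited), even though models may have to be infinite.
With two marginalisation axioms on one role, consistency is $\Sigma^1_1$-complete, as is the unrestricted problem.
Finally, acyclicity itself is examined.
Read literally, it is a special case of the \ER-complete fragment.
Read as forbidding undirected cycles, it gives a problem that is NEXP-hard and in EXPSPACE.
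Read as forbidding directed cycles, it gives an undecidable problem.
\end{abstract}

\section{Introduction}

A knowledge base is of little use until it is known to have a model.
In a probabilistic description logic this is partly a question of arithmetic, since the axioms tie the probabilities at one individual to averages taken over others.
Aleatoric description logic (\ADL), introduced by French and Smoker \cite{FS}, makes this especially direct.
Every formula denotes the chance of winning a game of dice, and a terminology, or {\em T-Book}, relates these chances at all individuals.
Information passes between individuals through {\em marginalisation axioms}, which equate a concept with a conditional probability over a role.

The main computational result of \cite{FS}, Theorem 4.8, states that consistency is in PSPACE for simple knowledge bases with acyclic T-Books.
The argument is a translation to the existential theory of the reals, whose complexity class is \ER.
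Cyclic T-Books are left open.
They arise naturally, since one person's chance of infection depends on the chance that a contact is infected, and the running example of \cite{FS} is itself cyclic.

This paper shows that cycles can be allowed freely if a different quantity is controlled.
The {\em width} of a simple T-Book is the largest number of marginalisation axioms that share a role other than the identity role.
At width one, consistency is \ER-complete.
At width two it is $\Sigma^1_1$-complete, so it is not even arithmetical.

The comparison with \cite{FS} needs some care.
Taken literally, the definition of acyclicity given there excludes every marginalisation axiom that mentions an atomic concept, so width one is a strictly larger class.
The definition also has two more generous readings, which are called {\em forest-like} (no undirected cycles) and {\em ordered} (no directed cycles) below.
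The PSPACE bound fails for the first unless PSPACE $=$ NEXP, and it fails outright for the second.
A decision procedure is given for a class of {\em graded} T-Books, which includes the forest-like ones.

The results are as follows, where \MIX\ is the truth problem for sentences that alternate existential real quantifiers with universal Boolean ones.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
{\bf simple T-Books} & {\bf consistency} & {\bf Theorem}\\\hline
width at most one & \ER-complete & \ref{thm:one}\\\hline
width two (even if ordered), or unrestricted & $\Sigma^1_1$-complete & \ref{thm:two}\\\hline
graded, with a fixed bound on height & \ER-complete & \ref{thm:graded}\\\hline
graded, or forest-like & equivalent to \MIX; & \ref{thm:graded}\\
 & NEXP-hard, in EXPSPACE & \\\hline
\end{tabular}
\end{center}
The upper bounds allow any simple A-Book (set of assertions), under the convention that names are distinct and inhabited.
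The lower bounds use no names or assertions.

\section{Real arithmetic}\label{sect:real}

This section collects the results on real arithmetic that are used later.
Formulas are built from comparisons of integer polynomials, written as sums of monomials with binary coefficients and unary exponents.
The class \ER\ consists of the problems that reduce in polynomial time to the truth of existential sentences.
It lies within PSPACE \cite{canny}.
It is also the class of problems with polynomial time verifiers on a real RAM, whose certificates consist of bits and reals \cite{EHM}.
A reduction showing membership may therefore begin by guessing polynomially many bits.
The exponential time analogue is succ-\ER, which lies between NEXP and EXPSPACE \cite{BDLZ}.

Effective quantifier elimination \cite{renegar,BPR} gives the following bounds.

\begin{fact}\label{fact:qe}
There is a polynomial $q$ such that every prenex formula of length at most $n$, with at most three quantifier blocks, is equivalent to a quantifier-free formula whose polynomials have degree and coefficient bit length at most $2^{q(n)}$.
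\end{fact}

Put $\tau(n)=2^{-2^{q(n)+1}}$.
By Cauchy's bound on non-zero roots, such a formula with one free variable has constant truth value on $(0,\tau(n)]$.
Both $\tau(n)$ and the map $x\mapsto x^{2^n}$ have existential definitions of length polynomial in $n$, by repeated squaring.

A {\em closed condition} is a combination of inequalities $f\geq0$ using only $\land$ and $\lor$.
Any quantifier-free formula $\phi$ can be written with $\land$ and $\lor$ from atoms $f\geq0$ and $f>0$.
Let $\phi^w$ be the closed condition obtained by changing each $f>0$ to $f\geq w$.
For $w>0$, $\phi^w$ implies $\phi$.
At any point where $\phi$ holds, $\phi^w$ holds for all small enough $w>0$.

The next lemma will allow a finite certificate to stand for an infinite model.
Vectors are compared coordinatewise, and $v-\varepsilon$ is the result of subtracting $\varepsilon$ from every coordinate of $v$.
A formula $Q(u,u')$, with $u,u'\in\mathbb{R}^m$, is {\em monotone} if it stays true when $u$ is decreased and $u'$ is increased.

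\begin{lemma}\label{lem:limit}
Given a monotone existential formula $Q$, one can compute in polynomial time an existential sentence that is true if and only if
\begin{equation}\label{eq:limit}
\exists v\in[-1,1]^m\ \ \forall\varepsilon>0\ \ \exists\delta>0\quad Q(v-\varepsilon,v-\delta).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta$ be the degree bound that Fact~\ref{fact:qe} gives for $Q(v-\varepsilon,v-\delta)$, with $v,\varepsilon,\delta$ free.
Let $L=2\Delta$, a power of two whose logarithm is polynomially bounded.
Define, in this order,
\begin{align*}
P_1(\theta)&:\ \exists v\in[-1,1]^m\ \forall\varepsilon\in(0,\theta]\ \ Q(v-\varepsilon,v-\varepsilon^L), & \varepsilon_0&=\tau(|P_1|),\\
P_2(\theta)&:\ \exists v\in[-1,1]^m\ \forall\varepsilon\in[\theta,\varepsilon_0]\ \ Q(v-\varepsilon,v-\varepsilon^{L^2}), & k&=q(|P_2|)+1.
\end{align*}
Using repeated squaring, $P_1$ and $P_2$ are written as prenex formulas of polynomial length with three blocks.
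Put $\varepsilon_{t+1}=\varepsilon_t^L$, and note that $\varepsilon_k\leq2^{-2^k}=\tau(|P_2|)$.
The required sentence is
$$\Psi:\quad\exists v\in[-1,1]^m\ \bigwedge_{t=0}^{k}Q(v-\varepsilon_t,v-\varepsilon_{t+1}),$$
where the $\varepsilon_t$ are again defined by repeated squaring.

Suppose $v$ witnesses (\ref{eq:limit}).
For this $v$, the truth of $Q(v-\varepsilon,v-\delta)$ depends only on the signs of finitely many non-zero real polynomials $f(\varepsilon,\delta)$ of degree at most $\Delta$.
Write $f=\delta^j(a(\varepsilon)+\delta g(\varepsilon,\delta))$ with $a\neq0$.
For small $\varepsilon>0$ we have $|a(\varepsilon)|\geq c\varepsilon^\Delta$ with a constant $c>0$, while $g$ is bounded on the unit square.
Since $L>\Delta$, for each small $\varepsilon$ the sign of $f$ is constant on $0<\delta\leq\varepsilon^L$.
By (\ref{eq:limit}) and monotonicity, $Q(v-\varepsilon,v-\delta)$ holds for all small $\delta$, so it holds at $\delta=\varepsilon^L$.
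Thus $P_1(\theta)$ is true for all small $\theta>0$, and hence for $\theta=\varepsilon_0$.
This implies $\Psi$.

Conversely, suppose $v$ witnesses $\Psi$.
Given $\varepsilon\in[\varepsilon_k,\varepsilon_0]$, choose $1\leq t\leq k$ with $\varepsilon_t\leq\varepsilon\leq\varepsilon_{t-1}$.
Then $\varepsilon^{L^2}\leq\varepsilon_{t+1}$, so the conjunct for $t$ gives $Q(v-\varepsilon,v-\varepsilon^{L^2})$.
Hence $P_2(\varepsilon_k)$ holds, and so $P_2(\theta)$ holds for every $\theta\in(0,\varepsilon_k]$.
Take witnesses $v^r$ for a sequence $\theta_r\to0$.
By compactness we may assume that they converge to some $\bar v\in[-1,1]^m$.

Given $0<\varepsilon\leq\varepsilon_0$, put $\eta=\varepsilon/2$ and $\delta=\eta^{L^2}/2$.
For large $r$ we have $\theta_r\leq\eta$ and $\|v^r-\bar v\|_\infty\leq\delta\leq\eta$.
Then $Q(v^r-\eta,v^r-2\delta)$ holds, $\bar v-\varepsilon\leq v^r-\eta$, and $v^r-2\delta\leq\bar v-\delta$.
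So $Q(\bar v-\varepsilon,\bar v-\delta)$ holds.
Larger values of $\varepsilon$ follow by monotonicity.
\end{proof}

\section{Aleatoric knowledge bases}\label{sect:adl}

This section recalls the logic of \cite{FS}, defines the classes of T-Books to be studied, and prepares the pieces from which models are built.

\subsection{Syntax and semantics}

Fix finite sets $\concepts$ of atomic concepts, $\roles$ of roles and $\names$ of names, with an identity role $\id\in\roles$.
Formulas are built from the {\em atoms} $\concepts\cup\{\top,\bot\}$ by the conditional $\ite{\alpha}{\beta}{\gamma}$ and the marginalisation $\cond{\alpha}{\beta}{\rho}$, for $\rho\in\roles$.

\begin{definition}
An {\em aleatoric belief model} has a non-empty set $I$ of individuals.
Each $i\in I$ has a value $C(i)\in[0,1]$ for every $C\in\concepts$, and a discrete probability distribution $\rho(i,\cdot)$ on $I$ for every $\rho\in\roles$.
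Whenever $\id(i,j)>0$, the distributions $\id(i,\cdot)$ and $\id(j,\cdot)$ must coincide.
Writing $(\Ex_\rho f)(i)=\sum_j\rho(i,j)f(j)$, formulas denote functions on $I$ by $\top=1$, $\bot=0$ and
$$\ite{\alpha}{\beta}{\gamma}=\alpha\beta+(1-\alpha)\gamma,\qquad
\cond{\alpha}{\beta}{\rho}=\frac{\Ex_\rho(\alpha\beta)}{\Ex_\rho\beta},$$
where the quotient is taken to be $1$ if its denominator is $0$.
\end{definition}

\begin{definition}
A {\em simple knowledge base} $\akb=(\abook,\tbook)$ consists of two finite sets.
\begin{itemize}
\item The T-Book $\tbook$ contains {\em conditional axioms} $C\approx\ite{D}{E}{F}$ and {\em marginalisation axioms} $C\approx\cond{D}{E}{\rho}$, where $C,D,E,F$ are atoms.
In the latter, $C$ is the {\em head} and $D,E$ form the {\em body}.
An axiom holds if its two sides agree at all individuals.
\item The A-Book $\abook$ contains {\em concept assertions} $a:^pC$ and {\em role assertions} $(a,b):^p\rho$, with $a,b\in\names$, $C\in\concepts$ and $p\in[0,1]$ a rational in binary.
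The first holds if $\Ex_\id C=p$ at every individual named $a$.
The second holds if $\rho(i,\cdot)$ gives mass $p$ to the individuals named $b$, for every $i$ named $a$.
\end{itemize}
A {\em model of} $\akb$ is a belief model with names attached to individuals, in which all axioms and assertions hold, and in which $j$ bears the name of $i$ whenever $i$ is named and $\id(i,j)>0$.
Each name must be borne by some individual, and no individual may bear two names.
The knowledge base is {\em consistent} if it has a model.
\end{definition}

The requirement that names be inhabited and distinct follows the model construction of \cite{FS}, although it is not written in their Definition 4.5.
If it is dropped, every A-Book can be satisfied by leaving all names empty.
The problem then becomes the special case $\names=\emptyset$, and all the theorems below still hold.

An axiom without atomic concepts is either valid or unsatisfiable, so we assume there are none.
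General knowledge bases allow compound formulas and inequalities $\alpha\preceq\beta$.
They are made simple by giving a fresh concept to each subformula \cite[Lemma 4.6]{FS}, which creates one marginalisation axiom for each distinct marginalisation subformula.
From now on all knowledge bases are simple.

\subsection{Width and acyclicity}

\begin{definition}
The {\em width} of $\tbook$ is the maximum, over roles $\rho\neq\id$, of the number of marginalisation axioms with role $\rho$.
\end{definition}

Definition 4.3 of \cite{FS} forbids every sequence of atomic concepts $C_0,\ldots,C_n=C_0$ in which neighbours share an axiom and at least one neighbouring pair shares a marginalisation axiom.
Repetitions are not excluded, so any atomic concept $C$ in a marginalisation axiom gives the forbidden sequence $C,C$.
A {\em literally acyclic} T-Book therefore contains only conditional axioms, and has width zero.
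There are two natural ways to avoid this collapse.

\begin{definition}
The {\em incidence multigraph} of $\tbook$ has the atomic concepts and the axioms as vertices, with an edge for each occurrence of a concept in an axiom.
The T-Book is {\em forest-like} if no cycle of this multigraph passes through a marginalisation axiom.

Let $\cong$ be the least equivalence on $\concepts$ relating any two concepts that share a conditional axiom or the body of a marginalisation axiom.
The T-Book is {\em ordered} if the directed graph on $\cong$-classes, with edges from heads to bodies, has no cycles or loops.
\end{definition}

Being ordered is the property that the argument in \cite{FS} draws from acyclicity.

\subsection{Examples}

The virus scenario of \cite[Section 4.1]{FS} has the axiom $\Ex_\id(\lnot V\sqcap\cond{V}{F}{\mathtt{c}})\preceq\mathtt{exp}$, where $\lnot V\sqcap\alpha$ denotes $(1-V)\alpha$.
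A simple form of it is
$$G_1\approx\cond{V}{F}{\mathtt{c}},\quad G_2\approx\ite{V}{\bot}{G_1},\quad G_3\approx\cond{G_2}{\top}{\id},\quad G_3\approx\ite{\mathtt{exp}}{G_4}{\bot}.$$
The first two axioms both contain $G_1$ and $V$, so this T-Book is acyclic in none of the three senses.
It has width one.

Width one does not guarantee finite models. Consider
$$H\approx\ite{H}{\bot}{\top},\quad C\approx\cond{C}{\top}{\id},\quad\bot\approx\cond{\bot}{C}{\id},\quad D\approx\ite{H}{C}{\bot},\quad D\approx\cond{C}{\top}{\rho}.$$
These axioms force $C>0$ and $\Ex_\rho C=C/2$ everywhere.
They hold on an infinite $\rho$-chain with $C(i)=2^{-i}$ and $\id(i,i)=1$, but in no model does $C$ attain a minimum.

\subsection{Local structure}

Conditional axioms can express any closed condition on a single individual.

\begin{lemma}\label{lem:local}
Given a closed condition $\phi$ on some atomic concepts, one can compute in polynomial time a set of conditional axioms over these and fresh concepts, such that a valuation in $[0,1]$ of the given concepts extends to a solution exactly when it satisfies $\phi$.
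Consequently, consistency is \ER-hard with conditional axioms alone.
\end{lemma}
\begin{proof}
The axiom $H\approx\ite{H}{\bot}{\top}$ forces $H=1/2$.
Then $\ite{D}{E}{\bot}$ is a product and $\ite{H}{D}{E}$ is an average.
By induction, for each term $t$ built from the given concepts, $0$, $1$, $+$ and $\times$, we can define a concept with value $2^{-k}t$, where $k$ is at most the length of $t$.
For a sum, multiply by $H$ until the two exponents agree, and then average.
Binary constants are such terms, by Horner's rule.

The axiom $B\approx\ite{B}{B}{\bot}$ makes $B$ Boolean, and $D\approx\ite{E}{G}{\bot}$ with $G$ fresh expresses $D\leq E$.
Write each inequality of $\phi$ as $t\leq t'$ with non-negative coefficients.
Give it a Boolean concept $B$, and require $B\,2^{-k}t\leq B\,2^{-k}t'$ for a common $k$.
Finally, evaluate the connectives of $\phi$ on these Boolean concepts with conditional axioms, and require the result to be $1$.
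As $\phi$ has no negations, the system is solvable exactly when $\phi$ holds.

Solvability in $[1/2,2]$ of equations $x=1$, $x+y=z$ and $xy=1$ is \ER-hard \cite{AAM}.
Halving the variables turns such a system into a closed condition over $[0,1]$.
\end{proof}

Next the role assertions are put in a normal form.
The {\em sort} of an individual is its name, or $*$ if it has none.
For a sort $s$ and a role $\rho\neq\id$, define a distribution $\pi_{s,\rho}$ on sorts.
It gives mass $p$ to $b$ when $(s,b):^p\rho$ is in $\abook$, no mass to other names, and the remaining mass to $*$.
If this is ill-defined, because assertions conflict or their masses exceed $1$, then $\akb$ is inconsistent.
Likewise, $(a,b):^p\id$ holds automatically if $p=1$ and $a=b$, or if $p=0$ and $a\neq b$, and is unsatisfiable otherwise.
We assume these trivially inconsistent inputs have been rejected.

A belief model with names is {\em sorted} if all sorts are inhabited, $\id$ preserves sorts, and for each $\rho\neq\id$ the sort of a $\rho$-successor of an individual of sort $s$ has distribution $\pi_{s,\rho}$.
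A sorted model satisfies all role assertions.

\begin{definition}
Let $h=2|\tbook|+|\concepts|+|\names|+2$.
A {\em point} is a sort together with a valuation in $[0,1]^\concepts$.
\begin{itemize}
\item A {\em cell} of sort $s$ is a list of points $x_0,\ldots,x_h$ of sort $s$, its {\em members}, with a distribution $\lambda$ on the positions $1,\ldots,h$.
When every member takes $\lambda$ as its $\id$-distribution, every member must satisfy the conditional axioms, the marginalisation axioms for $\id$, and the concept assertions about $s$.
The member $x_0$ is the {\em root}.
\item For $\rho\neq\id$, an {\em $(s,\rho)$-sample} is a finitely supported distribution on points whose sorts have distribution $\pi_{s,\rho}$.
It is {\em small} if it uses at most $h$ points.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:extract}
A consistent knowledge base has a sorted model.
For each individual $i$ of such a model, of sort $s$:
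\begin{enumerate}
\item the point of $i$ is the root of a cell whose members are all points of individuals;
\item for each $\rho\neq\id$ there is a small $(s,\rho)$-sample, made of points of individuals, that agrees with $\rho(i,\cdot)$ on the means of $DE$ and $E$ for every axiom $C\approx\cond{D}{E}{\rho}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a model, take as new individuals the pairs $(i,s)$, where $s$ is $*$ or the name of $i$.
The pair $(i,s)$ has sort $s$ and the valuation of $i$.
It sends the mass $\id(i,j)$ to $(j,s)$.
For $\rho\neq\id$, it sends the mass $\rho(i,j)$ to $(j,b)$ if $j$ is named $b$ and $\abook$ has an assertion $(s,b):^p\rho$, and to $(j,*)$ otherwise.
Every formula has the same value at $(i,s)$ as at $i$, so this is a sorted model of $\akb$.

The mean of a bounded discrete random vector lies in the convex hull of the values it takes with positive probability.
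Indeed, otherwise some hyperplane through the mean has all these values weakly on one side.
They must then all lie on the hyperplane, and induction on the dimension applies.
By Carath\'eodory's theorem, in dimension less than $h$ the mean is a convex combination of $h$ such values.

For the second claim, apply this under $\rho(i,\cdot)$ to the vector listing the sort indicators and all the quantities $DE$ and $E$.
For the first, apply it under $\id(i,\cdot)$ to the vector listing the atomic concepts and all the quantities $DE$ and $E$.
The chosen individuals have the same sort and $\id$-distribution as $i$, so together with $i$ they form a cell.
\end{proof}

\section{Reasoning with cyclic T-Books}\label{sect:one}

In this section $\tbook$ has width at most one.
By adding axioms $C\approx\cond{\top}{\top}{\rho}$ with $C$ fresh, we may assume that each $\rho\neq\id$ has exactly one axiom, $C_\rho\approx\cond{D_\rho}{E_\rho}{\rho}$.
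An individual then asks its $\rho$-successors for a single number.
The idea is to describe a model only by the intervals of numbers that are asked for.

A {\em channel} is a triple $\gamma=(s,\rho,k)$, with $s$ a sort, $\rho\neq\id$ and $k\in\{\mathrm{zero},\mathrm{positive}\}$.
A {\em $\gamma$-sample} is an $(s,\rho)$-sample under which the mean of $E_\rho$ is as $k$ prescribes.
Its {\em value} is the value it gives to $\cond{D_\rho}{E_\rho}{\rho}$.
A mixture of two $\gamma$-samples is a $\gamma$-sample, and its value is continuous in the mixing weight.
So mixtures attain every value between the two given ones.

Fix a set $\Gamma$ of channels, and let $M=\Gamma\times\{1,-1\}$.
A vector $z\in\mathbb{R}^M$ {\em covers} a cell of sort $s$ if, for each member $x$ and each $\rho\neq\id$, some $\gamma=(s,\rho,k)\in\Gamma$ satisfies
$$-z_{\gamma,-1}\leq C_\rho(x)\leq z_{\gamma,1}.$$
For $\kappa=(\gamma,\sigma)\in M$ and $t\in\mathbb{R}$, define the following properties.
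\begin{itemize}
\item $\Att_\kappa(t,z)$: some small $\gamma$-sample has a value $c$ with $\sigma c\geq t$, and each of its points is the root of a cell covered by $z$.
\item $\Inh(z)$: every sort has a cell covered by $z$.
\end{itemize}
Each asserts the existence of polynomially many weights, concept values and Boolean sort indicators, subject to polynomial conditions of bounded degree.
So each is an existential formula computable in polynomial time.
Both stay true when $z$ is increased, and the first stays true when $t$ is decreased.

\begin{definition}
A {\em box} is a product $B=\prod_{\kappa\in M}B_\kappa$ of non-empty downward closed subsets of $\mathbb{R}$.
It is {\em stable} if $\Inh(z)$ holds for some $z\in B$, and for all $\kappa\in M$ and $t\in B_\kappa$, $\Att_\kappa(t,z)$ holds for some $z\in B$.
\end{definition}

\begin{lemma}\label{lem:box}
The knowledge base is consistent if and only if some $\Gamma$ has a stable box.
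In that case $\Gamma$ and the box can be chosen with $\sup B_\kappa\in[-1,1]$ for all $\kappa$.
\end{lemma}
\begin{proof}
Take a sorted model.
An individual $i$ of sort $s$ {\em uses} $(s,\rho,k)$ if $(\Ex_\rho E_\rho)(i)$ is as $k$ prescribes.
Let $\Gamma$ be the set of channels in use, and let $B_{\gamma,\sigma}$ be the downward closure of $\{\sigma C_\rho(i)\mid i\text{ uses }\gamma\}$, where $\rho$ is the role of $\gamma$.
Any finitely many cells made of points of individuals are covered by a single $z\in B$.
So Lemma~\ref{lem:extract} gives $\Inh(z)$ for some $z\in B$.
Given $t\in B_{\gamma,\sigma}$, pick $i$ using $\gamma$ with $\sigma C_\rho(i)\geq t$.
The same lemma gives a small $\gamma$-sample of value $C_\rho(i)$, and cells for its points.
Hence $B$ is stable.

Conversely, let $B$ be stable.
Take the disjoint union of all cells that are covered by some element of $B$, with the $\id$-distributions given by the cells.
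All sorts are inhabited, and it remains to interpret the other roles.

Let $x$ be a member of a cell of sort $s$ covered by $z\in B$, and let $\rho\neq\id$.
Let $\gamma$ be the channel provided by the covering.
Stability at $z_{\gamma,1}$ and at $z_{\gamma,-1}$ gives one $\gamma$-sample of value at least $C_\rho(x)$, and one of value at most $C_\rho(x)$.
Both can be placed on roots of cells in the union.
Let $\rho(x,\cdot)$ be a mixture of the two with value exactly $C_\rho(x)$.
The result is a sorted model of $\akb$.
\end{proof}

A side of a stable box need not contain its supremum, and Lemma~\ref{lem:limit} is used to handle such sides.
For $O\subseteq M$, write vectors in $\mathbb{R}^M$ as $(y,u)$, with $u\in\mathbb{R}^O$.
Define the monotone existential formula
$$Q_{\Gamma,O}(u,u'):\quad\exists y\ \Big(\Inh(y,u')\land\bigwedge_{\kappa\notin O}\Att_\kappa(y_\kappa,(y,u'))\land\bigwedge_{\kappa\in O}\Att_\kappa(u_\kappa,(y,u'))\Big).$$

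\begin{lemma}\label{lem:open}
The knowledge base is consistent if and only if $Q_{\Gamma,O}$ satisfies (\ref{eq:limit}) for some $\Gamma$ and $O$.
\end{lemma}
\begin{proof}
Take a stable box with suprema in $[-1,1]$.
Let $O$ be the set of coordinates whose supremum is not attained, and let $(y,v)$ be the vector of suprema.
Given $\varepsilon>0$, stability provides witnesses in $B$ for $\Inh$, for $\Att_\kappa(y_\kappa,\cdot)$ with $\kappa\notin O$, and for $\Att_\kappa(v_\kappa-\varepsilon,\cdot)$ with $\kappa\in O$.
These finitely many witnesses all lie below $(y,v-\delta)$ for some $\delta>0$.
So $Q_{\Gamma,O}(v-\varepsilon,v-\delta)$ holds.

Conversely, let $v$ witness (\ref{eq:limit}).
Now $y$ may depend on $\varepsilon$, so let $Y$ be the non-empty set of all $y$ that witness $Q_{\Gamma,O}(v-\varepsilon,v-\delta)$ for some $\varepsilon,\delta>0$.
Put $B_\kappa=(-\infty,v_\kappa)$ for $\kappa\in O$, and let $B_\kappa$ be the downward closure of $\{y_\kappa\mid y\in Y\}$ for $\kappa\notin O$.
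Every vector $(y,v-\delta)$ with $y\in Y$ and $\delta>0$ lies in this box.
The first conjunct of $Q_{\Gamma,O}$ gives the condition on $\Inh$.
If $\kappa\notin O$ and $t\in B_\kappa$, choose $y\in Y$ with $t\leq y_\kappa$ and use the second conjunct.
If $\kappa\in O$ and $t\in B_\kappa$, take $\varepsilon=v_\kappa-t$ and use the third.
So the box is stable, and Lemma~\ref{lem:box} applies.
\end{proof}

To test consistency, guess $\Gamma$ and $O$, and verify the existential sentence that Lemma~\ref{lem:limit} computes from $Q_{\Gamma,O}$.
With the lower bound of Lemma~\ref{lem:local}, this proves the main upper bound of the paper and shows it to be tight.

\begin{theorem}\label{thm:one}
Consistency of simple aleatoric knowledge bases whose T-Books have width at most one is \ER-complete, and hence in PSPACE.
No restriction is placed on cycles, on the number of roles, or on the number of axioms for $\id$.
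\end{theorem}

\section{Undecidability}\label{sect:two}

This section shows that Theorem~\ref{thm:one} cannot be extended to width two.
Two marginalisation axioms are enough to pass a real number exactly to two different successors.

Let $F_+$ and $F_-$ be binary relations on $(0,1/2]$.
A set $V\subseteq(0,1/2]$ is {\em viable} if it is non-empty and each of its elements has both an $F_+$-successor and an $F_-$-successor in $V$.

\begin{lemma}\label{lem:gadget}
Given quantifier-free formulas $\phi_+$ and $\phi_-$ defining $F_+$ and $F_-$, one can compute a T-Book with exactly two marginalisation axioms that is consistent if and only if there is a viable set.
\end{lemma}
\begin{proof}
The marginalisation axioms are $C_k\approx\cond{D_k}{E_k}{\rho}$ for $k=1,2$.
Take further concepts $t,x,w$ and a Boolean concept $b$, and write $\sigma$ for $2b-1$.
By Lemma~\ref{lem:local}, conditional axioms can impose $t,x\leq1/2$, the equations
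\begin{align*}
C_1&=x, & 5E_1&=(3+\sigma)w, & (3+\sigma)D_1&=3t,\\
C_2&=x^2, & 5E_2&=(3+2\sigma)w, & (3+2\sigma)D_2&=3t^2,
\end{align*}
and the condition
$$w=0\ \lor\ (\sigma=1\land\phi_+^w(t,x))\ \lor\ (\sigma=-1\land\phi_-^w(t,x)).$$
For any $t,x\in[0,1/2]$, $w\in[0,1]$ and $\sigma=\pm1$, the equations give values in $[0,1]$ to $C_k$, $D_k$ and $E_k$.

Fix an individual $i$, and put $\xi=x(i)$ and $p_j=\rho(i,j)w(j)$.
Since $C_1(i),C_2(i)<1$, the marginalisation axioms hold at $i$ exactly when $\sum_jp_j>0$ and
\begin{equation}\label{eq:moments}
\sum_jp_j\big(3t(j)-\xi(3+\sigma(j))\big)=0,\qquad
\sum_jp_j\big(3t(j)^2-\xi^2(3+2\sigma(j))\big)=0.
\end{equation}

Suppose they do hold.
Subtracting $2\xi$ times the first equation from the second gives
$$3\sum_jp_j(t(j)-\xi)^2=0.$$
So each $j$ with $p_j>0$ has $t(j)=\xi$.
It also has $w(j)>0$, so $(\xi,x(j))$ lies in $F_+$ or $F_-$ according to the sign $\sigma(j)$.
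In particular $\xi>0$.
The first equation now gives $\sum_jp_j\sigma(j)=0$, so both signs occur.
Therefore the set of values of $x$ in any model is viable.

Conversely, given a viable set $V$, take the pairs $(t,\sigma)\in V\times\{1,-1\}$ as individuals, with $\id(i,i)=1$.
At $(t,\sigma)$, let $x\in V$ be a successor of $t$ under the relation with sign $\sigma$.
Choose $w>0$ small enough for the corresponding formula $\phi_\pm^w(t,x)$ to hold.
Let $\rho$ lead from $(t,\sigma)$ to $(x,1)$ and $(x,-1)$, with probabilities inversely proportional to their values of $w$.
The two weights $p_j$ are then equal and positive, and (\ref{eq:moments}) holds.
\end{proof}

A nondeterministic two-counter machine has finitely many instructions, each leading from one state to another.
An instruction increments a counter, decrements a positive counter, or checks that a counter is zero.
A run is {\em recurring} if it starts in the initial state $q_0$ with both counters zero, and returns to $q_0$ infinitely often.
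The existence of a recurring run is $\Sigma^1_1$-hard \cite{AH}.

The machine is simulated below with one real register.
Its integer part holds the counters as exponents of primes, as in \cite{minsky}.
Its fractional part is a clock that runs out unless $q_0$ is visited.

\begin{lemma}\label{lem:machine}
Given such a machine, one can compute quantifier-free definitions of relations $F_+$ and $F_-$ that have a viable set if and only if the machine has a recurring run.
\end{lemma}
\begin{proof}
A positive integer $n$ represents the counter values given by the exponents of $2$ and $3$ in $n$.
Let $e$ be an instruction acting on the counter with prime $p$.
Define a multiplier $\mu_e$ and a set $G_e\subseteq\{0,\ldots,5\}$ as follows.
\begin{itemize}
\item For an increment, $\mu_e=7p$ and $G_e$ contains all six residues.
\item For a decrement, $\mu_e=7/p$ and $G_e$ contains the multiples of $p$.
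\item For a zero check, $\mu_e=7$ and $G_e$ contains the non-multiples of $p$.
\end{itemize}
Then $e$ is enabled exactly when $n\bmod6\in G_e$, and in that case $\mu_en$ is an integer representing the new counters.
The factor $7$ ensures that $2\leq\mu_e\leq21$.

A {\em configuration} is a pair $(c,r)$, where $r\geq0$ is real and the control $c$ is $\mathtt{start}$, an instruction $e$, or a symbol $\mathtt{test}_e$.
If the controls are numbered $0,\ldots,K-1$, then $(c,r)\mapsto(c+\frac{1}{1+r})/(2K)$ is a definable bijection onto $(0,1/2]$.
By quantifier elimination it is therefore enough to define the relations on configurations.
\begin{itemize}
\item From $(\mathtt{start},r)$, both relations lead to every $(e,r')$ such that $e$ leaves $q_0$ and $1<r'<2$.
\item From $(e,r)$, $F_+$ leads to $(\mathtt{test}_e,r)$.
If $e$ enters the state $q$, then $F_-$ leads to every $(e',r')$ such that $e'$ leaves $q$ and
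$$r'=\mu_er\ \text{ if }q\neq q_0,\qquad|r'-\mu_er|<1/2\ \text{ if }q=q_0.$$
\item From $(\mathtt{test}_e,r)$, $F_+$ leads to $(\mathtt{start},0)$.
The relation $F_-$ leads to $(\mathtt{test}_e,r-6)$ if $r\geq6$, and to $(\mathtt{start},0)$ if $g<r<g+1/50$ for some $g\in G_e$.
Otherwise there is no $F_-$-successor.
\end{itemize}

Let $V$ be viable.
Following $F_+$ at most twice from any element shows that $V$ contains a $\mathtt{start}$ configuration.
Following $F_-$ from there gives a sequence $(e_0,r_0),(e_1,r_1),\ldots$ in $V$.
Each $(\mathtt{test}_{e_k},r_k)$ is also in $V$.
So $r_k=n_k+f_k$, where $n_k$ is an integer, $n_k\bmod6\in G_{e_k}$ and $0<f_k<1/50$.
Moreover $n_0=1$.

Both $|r_{k+1}-\mu_{e_k}r_k|$ and $|f_{k+1}-\mu_{e_k}f_k|$ are less than $1/2$, so the integers $n_{k+1}$ and $\mu_{e_k}n_k$ are equal.
Hence $e_0,e_1,\ldots$ is a run.
Whenever $e_k$ does not enter $q_0$, we have $f_{k+1}=\mu_{e_k}f_k\geq2f_k$.
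As the $f_k$ are positive and bounded, the run is recurring.

Conversely, let $e_0,e_1,\ldots$ be a recurring run.
Put $n_0=1$ and $n_{k+1}=\mu_{e_k}n_k$.
Put $f_k=(100\,\mu_{e_k}\cdots\mu_{e_l})^{-1}$, where $l\geq k$ is least such that $e_l$ enters $q_0$.
The configurations $(e_k,n_k+f_k)$ form an $F_-$-path from $(\mathtt{start},0)$.
Together with $(\mathtt{start},0)$ and the configurations $(\mathtt{test}_{e_k},n_k-6j+f_k)$ for integers $0\leq j\leq n_k/6$, they form a viable set.
\end{proof}

\begin{theorem}\label{thm:two}
Consistency of aleatoric knowledge bases is $\Sigma^1_1$-complete.
It remains so with an empty A-Book, under either of the following restrictions on a simple T-Book:
\begin{enumerate}
\item it has only two marginalisation axioms;
\item it is ordered and has width two.
\end{enumerate}
\end{theorem}
\begin{proof}
In any model, choose a non-empty finite set of individuals in which every name occurs, and close it under the supports of all roles.
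This gives a countable model.
A countable model is coded by a function on the natural numbers that lists rational approximations to its probabilities.
Being the code of a model of $\akb$ is an arithmetical property, so consistency is in $\Sigma^1_1$.

Hardness under the first restriction follows from Lemmas~\ref{lem:gadget} and~\ref{lem:machine}.
For the second, take fresh concepts $C_k',Z_k$ and fresh roles $\rho_k$, and replace $C_k\approx\cond{D_k}{E_k}{\rho}$ by
$$C_k'\approx\cond{D_k}{E_k}{\rho},\qquad C_k'\approx\cond{Z_k}{\top}{\rho_k},\qquad C_k\approx\cond{Z_k}{\top}{\rho_k}.$$
The last two axioms force $C_k'=C_k$, so the new T-Book entails the old one.
A model of the old one extends by setting $C_k'=Z_k=C_k$ and $\rho_k(i,i)=1$.
The width is two.
In the graph of $\cong$-classes, every edge either leaves a source $\{C_k'\}$ or enters a sink $\{Z_k\}$, so the T-Book is ordered.
\end{proof}

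Thus forbidding directed cycles does not help.
Axioms hold at all individuals, so two heads with the same body are equal, and this equality can close a cycle that the directed graph does not show.

\section{Reasoning with forest-like T-Books}\label{sect:graded}

The remaining reading of acyclicity gives a decidable problem.
The procedure works for a larger class, which allows some undirected cycles.

\begin{definition}
A {\em grading of height $d$} gives each atomic concept and each axiom of $\tbook$ a {\em level} in $\{0,\ldots,d\}$.
A concept occurring in the body of a marginalisation axiom with role other than $\id$ must lie one level below that axiom.
For every other occurrence, the concept and the axiom must have the same level.
A T-Book with a grading is {\em graded}.
\end{definition}

Every forest-like T-Book is graded.
To see this, contract each connected piece of the incidence multigraph that remains when the marginalisation axioms are removed.
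With those axioms restored the result is a forest, so levels can be propagated along its edges without conflict.
In general, levels are determined up to a shift on each connected component.
So a grading of least height can be found in polynomial time if one exists, and that height is at most $|\tbook|$.

\begin{definition}
The problem \MIX\ asks for the truth of a prenex sentence of real arithmetic in which every quantifier has the form $\exists x\in[0,1]$ or $\forall b\in\{0,1\}$.
\end{definition}

\subsection{Upper bounds}

Fix a grading of height $d$.
An {\em $\ell$-cell} is defined like a cell, using only the concepts and axioms of level $\ell$ and the assertions about those concepts.
Let $V_{-1}$ contain one point of each sort, with the empty valuation.
For $0\leq\ell\leq d$, call an $\ell$-cell of sort $s$ {\em good} if, for each member $x$ and each $\rho\neq\id$, some small $(s,\rho)$-sample on $V_{\ell-1}$ makes all level $\ell$ axioms with role $\rho$ true at $x$.
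Let $V_\ell$ be the set of roots of good $\ell$-cells.

\begin{lemma}\label{lem:levels}
The knowledge base is consistent if and only if each of $V_0,\ldots,V_d$ contains a point of every sort.
\end{lemma}
\begin{proof}
In a sorted model, the restriction of any individual's point to level $\ell$ lies in $V_\ell$.
This follows from Lemma~\ref{lem:extract} by induction on $\ell$.

For the converse, fix a good cell for each point of each $V_\ell$, and a witnessing sample for each member of a good cell and each $\rho\neq\id$.
The individuals of sort $s$ are the tuples $(m_0,\ldots,m_d)$, where $m_\ell$ is a position in a good $\ell$-cell of sort $s$.
Concepts of level $\ell$ are read from $m_\ell$.
The role $\id$ redraws each $m_\ell$ independently from the distribution of its own cell.
This meets the constraint on $\id$, and satisfies the conditional axioms, the axioms for $\id$ and the concept assertions.

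For $\rho\neq\id$, a successor is drawn as follows.
First draw a sort $s'$ from $\pi_{s,\rho}$.
For each $\ell=1,\ldots,d$, draw a point from the sample for $m_\ell$ and $\rho$, conditioned on having sort $s'$.
Put the root of that point's cell in coordinate $\ell-1$.
In coordinate $d$, put the root of a fixed good $d$-cell of sort $s'$.

All the samples have sort distribution $\pi_{s,\rho}$, so the point in coordinate $\ell-1$ is distributed exactly as the sample for $m_\ell$.
Hence the axioms with role $\rho$ hold at every level $\ell\geq1$.
Those of level $0$ have constant bodies, and hold because $m_0$ lies in a good cell.
The result is a sorted model of $\akb$.
\end{proof}

\begin{lemma}\label{lem:upper}
Consistency for graded T-Books reduces to \MIX\ in polynomial time.
For height $d$, it is also expressed by an existential sentence computable in time $|\akb|^{O(d+1)}$.
\end{lemma}
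\begin{proof}
Code sorts by Boolean indicators.
By definition, $p\in V_\ell$ has the form
$$\exists\bar y\ \Big(\chi(p,\bar y)\land\bigwedge_{j<g}p_j\in V_{\ell-1}\Big).$$
Here $\bar y$ lists polynomially many numbers in $[0,1]$, describing a cell and its samples.
The $p_j$ are the sample points among them, and $\chi$ is quantifier-free of polynomial length.
Unfolding this recursion in Lemma~\ref{lem:levels} gives the existential sentence.

Alternatively, repeat some $p_j$ so that $g$ is a power of two, and replace the conjunction by $\forall j\,\exists p'\,(p'=p_j\land p'\in V_{\ell-1})$, with $j$ written as $\log_2g$ bits.
There is now only one recursive occurrence, so the unfolding has polynomial length.
Taking the conjunction over all levels and sorts, and moving the quantifiers to the front, gives an instance of \MIX.
\end{proof}

\subsection{Lower bounds}

Comparing $\Ex_\rho(x^2)$ with $(\Ex_\rho x)^2$ at an individual would force $x$ to be constant on its successors, but the axioms doing so form a cycle.
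The next construction avoids the cycle by comparing each of the two quantities, on average, with a constant.

\begin{lemma}\label{lem:forest}
The problem \MIX\ reduces in polynomial time to consistency of forest-like T-Books with an empty A-Book.
\end{lemma}
\begin{proof}
Add dummy quantifiers so that the sentence is $\forall b_1\exists x_2\forall b_2\ldots\exists x_n\forall b_n\,\phi$, and view it as a game.
A strategy for the existential player has finitely many plays.
So the sentence is equivalent to
\begin{equation}\label{eq:game}
\exists x_1\in(0,1]\ \forall b_1\exists x_2\forall b_2\ldots\exists x_n\forall b_n\ \phi^{x_1}.
\end{equation}
Treat the $x_i$, the $b_i$ and a further variable $b_0$ as concepts.
Use Lemma~\ref{lem:local} to make $b_0,\ldots,b_n$ Boolean, to impose $b_0=0\lor\phi^{x_1}$, and to define concepts for each $x_i^2$ and for $b_0x_1$.
Call all the concepts so far {\em basic}.
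Writing $\Ex^k$ for $k$ applications of $\Ex_\rho$, require:
\begin{enumerate}
\item[(a)] $\Ex^{n-i}b_i\in\{0,1\}$ and $\Ex^{n+1-i}b_i=1/2$, for $0\leq i\leq n$;
\item[(b)] $\Ex^{n+1}(x_i^2)=1/2$ and $\Ex^{i}\big((\Ex^{n+1-i}x_i)^2\big)=1/2$, for $1\leq i\leq n$;
\item[(c)] $\Ex^{n+1}(b_0x_1)>0$.
\end{enumerate}
Each single requirement gets its own chain of fresh concepts, starting from one basic concept.
A step in a chain is $Z'\approx\cond{Z}{\top}{\rho}$ for an expectation, or $Z'\approx\ite{Z}{Z}{\bot}$ for a square.
A chain ends with $Z\approx\ite{Z}{Z}{\bot}$ for $Z\in\{0,1\}$, with $Z\approx\ite{Z}{\bot}{\top}$ for $Z=1/2$, or with $\bot\approx\cond{\bot}{Z}{\rho}$ for $\Ex Z>0$.
Each chain meets the rest of the incidence multigraph in one vertex, so the T-Book is forest-like.
It has a grading of height $n+1$, with the basic concepts at level $0$.

Suppose there is a model.
Fix an individual $j_0$, take a random $\rho$-walk $j_0,j_1,\ldots,j_{n+1}$, and read the basic concepts at $j_{n+1}$.
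Only walks of positive probability are considered.
By (a), the value of $b_i$ is determined by $j_{i+1}$, and both values can be reached from $j_i$.
The conditional mean of $x_i$ given $j_i$ is $(\Ex^{n+1-i}x_i)(j_i)$.
By (b), the mean squared difference between $x_i$ and this conditional mean is $1/2-1/2=0$.
So $x_i$ is determined by $j_i$.

By (c), some choice of $j_1$ gives $b_0=1$ and $x_1>0$.
Starting there, the existential player plays the value of $x_i$ determined by $j_i$.
When the opponent plays $b_i$, she moves to a successor $j_{i+1}$ that determines this value.
Each play agrees with the valuation at $j_{n+1}$, where $\phi^{x_1}$ holds.
This proves (\ref{eq:game}).

Conversely, take a winning strategy for (\ref{eq:game}).
Form the complete binary tree of depth $n+1$ with uniform branching probabilities, in which the choice at depth $i$ is $b_i$.
At leaves with $b_0=1$, let the $x_i$ follow the strategy, and let $m_i$ be the mean of $x_i^2$ over these leaves.
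At leaves with $b_0=0$, put $x_i=\sqrt{1-m_i}$.
The other basic concepts can be filled in by Lemma~\ref{lem:local}.
Now $x_i$ is constant below each node of depth $i$, and the mean of $x_i^2$ over all leaves is $1/2$.

Compute the concepts of level $\ell$ at the nodes of depth $n+1-\ell$, working up from the leaves.
All axioms of level $\ell$ hold at those nodes.
Using cells whose members are all equal, induction shows that these valuations lie in $V_\ell$.
The only sort is $*$, so the T-Book is consistent by Lemma~\ref{lem:levels}.
\end{proof}

The last lemma stores exponentially many bits in one real number, an idea that goes back to Fischer and Rabin \cite{FR}.

\begin{lemma}\label{lem:nexp}
The problem \MIX\ is NEXP-hard.
\end{lemma}
\begin{proof}
An instance of succinct 3SAT is a Boolean circuit that maps the number of a clause to its three literals, each given by a sign and an $n$-bit variable index.
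Satisfiability of these clauses is NEXP-hard \cite{PY}.
Code a word $a$ of $2^j$ bits by $\langle a\rangle=\sum_{k<2^j}a_k2^{-k-1}$.
For each length this coding is injective.
For two words of length $2^j$ we have $\langle aa'\rangle=\langle a\rangle+\eta_j\langle a'\rangle$, where $\eta_j=2^{-2^j}$ is definable by repeated squaring.

The following game is an instance of \MIX\ of polynomial size.
The existential player picks $z_n\in[0,1]$, and the opponent picks a clause number.
She supplies the gate values of the circuit, and selects a literal of the clause.
Let $c$ be its variable index, and let $v$ be the bit that makes it true.
Then, for $j=n-1,\ldots,0$, she picks $u_j^0,u_j^1\in[0,1]$ with $z_{j+1}=u_j^0+\eta_ju_j^1$, the opponent picks a bit $d_j$, and $z_j=u_j^{d_j}$.
She wins if her moves obey these rules, $z_0\in\{0,1/2\}$, and $z_0=v/2$ whenever $d_{n-1}\ldots d_0$ is the binary expansion of $c$.

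Given a satisfying assignment, she wins by playing its code, selecting a true literal and halving the word at each step.
Conversely, take a winning strategy.
By induction on $j$, each $z_j$ arising in a play codes a word of $2^j$ bits.
By injectivity, the word of $z_{j+1}$ is the concatenation of the words of $u_j^0$ and $u_j^1$.
So $z_n$ codes an assignment, fixed before the clause is chosen.
For each clause, the play that follows $c$ shows that this assignment makes the selected literal true.
\end{proof}

Lemmas~\ref{lem:local}, \ref{lem:upper}, \ref{lem:forest} and~\ref{lem:nexp} combine to give the following theorem.

\begin{theorem}\label{thm:graded}
For simple aleatoric knowledge bases, consistency with graded T-Books and consistency with forest-like T-Books are both polynomial time equivalent to \MIX.
Both are NEXP-hard and belong to succ-\ER, and hence to EXPSPACE.
For each fixed $d$, their restrictions to T-Books with a grading of height at most $d$ are \ER-complete.
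\end{theorem}

So for forest-like T-Books the PSPACE bound of \cite{FS} holds at each fixed height, but it cannot hold in general unless PSPACE $=$ NEXP.

\section{Related work}

The closest work is that of French and Smoker \cite{FS}, which builds on the modal aleatoric calculus \cite{FGR}.
The logic, the simple normal form, and the plan of translating consistency into polynomial constraints are all theirs.
Later work includes an implementation \cite{tyche} and studies of propositional aleatoric logic and its proof theory \cite{coins,chance}.
We know of no later bound for the consistency of aleatoric knowledge bases.

Reducing a distribution to small support and then appealing to real arithmetic is a method of Fagin, Halpern and Megiddo \cite{FHM}.
Moss\'e, Ibeling and Icard \cite{MII} proved \ER-completeness for polynomial probability logic.
Those languages have no global axioms linking an individual to its successors.
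Schr\"oder and Pattinson \cite{SP} obtain decidability results for description logics of fuzzy probability under \L ukasiewicz semantics.

Undecidability has several precedents in nearby logics.
Baader and Pe\~naloza \cite{BP} and Borgwardt and Pe\~naloza \cite{BoP} proved it for fuzzy description logics with general inclusions, including logics with the product t-norm.
Chodil and Ku\v{c}era \cite{CK} proved that PCTL satisfiability is $\Sigma^1_1$-hard, by storing the counters of a recurring run in probabilities.
Section~\ref{sect:two} follows the same broad plan.
Its contribution is to obtain exact transmission, branching and recurrence from just two marginalisation axioms, which is the least possible number by Theorem~\ref{thm:one}.

The replacement of an infinitesimal by a doubly exponentially small constant, used in Lemma~\ref{lem:limit}, is a standard device; see B\"urgisser and Cucker \cite{BC}.
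Infinite monotone sequences are described through their limits, in linear arithmetic, by Bergstr\"a{\ss}er, Ganardi, Lin and Zetzsche \cite{BGLZ}.
Prefixes mixing real and Boolean quantifiers, as in \MIX, were studied by Cucker and Briquel \cite{CB}.
Recent preprints \cite{meiburg,openai} place \ER\ in the counting hierarchy.
That bound would carry over to Theorem~\ref{thm:one}, but no proof here depends on it.

\section{Conclusion}

For simple aleatoric knowledge bases, one marginalisation axiom per non-identity role gives an \ER-complete consistency problem, whatever cycles the T-Book contains.
Two give a $\Sigma^1_1$-complete problem.
This settles the cyclic case left open in \cite{FS}, and extends the PSPACE bound from literally acyclic T-Books to a class containing that paper's motivating example.
Of the two wider readings of acyclicity, one is undecidable and the other is equivalent to \MIX.

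Two questions are not answered here.
The position of \MIX\ between NEXP and succ-\ER\ is not determined, and the upper bounds do not treat the variant in which names must be inhabited but may overlap.

\begin{thebibliography}{99}
\small
\bibitem{AAM} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow. The art gallery problem is $\exists\mathbb{R}$-complete. In {\em STOC}, 2018.
\bibitem{AH} R.~Alur and T.~A.~Henzinger. A really temporal logic. {\em Journal of the ACM} 41, 1994.
\bibitem{BP} F.~Baader and R.~Pe\~naloza. On the undecidability of fuzzy description logics with GCIs and product t-norm. In {\em FroCoS}, 2011.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. {\em Algorithms in Real Algebraic Geometry}, second edition, Chapter 14. Springer, 2006.
\bibitem{BGLZ} P.~Bergstr\"a{\ss}er, M.~Ganardi, A.~W.~Lin and G.~Zetzsche. Ramsey quantifiers in linear arithmetics. arXiv:2311.04031, 2023.
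\bibitem{BDLZ} M.~Bl\"aser, J.~D\"orfler, M.~Li\'skiewicz and B.~van der Zander. The existential theory of the reals with summation operators. In {\em ISAAC}, 2024. arXiv:2405.04697.
\bibitem{BoP} S.~Borgwardt and R.~Pe\~naloza. Undecidability of fuzzy description logics. In {\em KR}, 2012.
\bibitem{BC} P.~B\"urgisser and F.~Cucker. Exotic quantifiers, complexity classes, and complete problems. {\em Foundations of Computational Mathematics} 9, 2009.
\bibitem{canny} J.~Canny. Some algebraic and geometric computations in PSPACE. In {\em STOC}, 1988.
\bibitem{CK} M.~Chodil and A.~Ku\v{c}era. The satisfiability and validity problems for probabilistic computational tree logic are highly undecidable. arXiv:2504.19207, 2025.
\bibitem{CB} F.~Cucker and I.~Briquel. A note on parallel and alternating time. {\em Journal of Complexity} 23, 2007.
\bibitem{EHM} J.~Erickson, I.~van der Hoog and T.~Miltzow. Smoothing the gap between NP and $\exists\mathbb{R}$. In {\em FOCS}, 2020.
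\bibitem{FHM} R.~Fagin, J.~Y.~Halpern and N.~Megiddo. A logic for reasoning about probabilities. {\em Information and Computation} 87, 1990.
\bibitem{FR} M.~J.~Fischer and M.~O.~Rabin. Super-exponential complexity of Presburger arithmetic. In {\em Complexity of Computation}, SIAM-AMS Proceedings 7, 1974.
\bibitem{coins} T.~French. Aleatoric propositions: reasoning about coins. In {\em WoLLIC}, 2023.
\bibitem{chance} T.~French. Reasoning about chance: proof theory for aleatoric logic. CEUR Workshop Proceedings 4071.
\bibitem{FGR} T.~French, A.~Gozzard and M.~Reynolds. A modal aleatoric calculus for probabilistic reasoning. In {\em ICLA}, 2019.
\bibitem{FS} T.~French and T.~Smoker. Aleatoric description logic for probabilistic reasoning (long version). arXiv:2108.13036, 2021. Short version in CEUR Workshop Proceedings 2954.
\bibitem{tyche} P.~X.~Lamont. Tyche: a library for probabilistic reasoning and belief modelling in Python. arXiv:2208.09838, 2022.
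\bibitem{meiburg} A.~Meiburg. $\exists\mathbb{R}\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.
\bibitem{minsky} M.~Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{MII} M.~Moss\'e, D.~Ibeling and T.~Icard. Is causal reasoning harder than probabilistic reasoning? {\em Review of Symbolic Logic} 17, 2024.
\bibitem{openai} OpenAI. Existential--universal real sentences in the counting hierarchy. Preprint, github.com/openai/math, 2026.
\bibitem{PY} C.~H.~Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. {\em Information and Control} 71, 1986.
\bibitem{renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. {\em Journal of Symbolic Computation} 13, 1992.
\bibitem{SP} L.~Schr\"oder and D.~Pattinson. Description logics and fuzzy probability. In {\em IJCAI}, 2011.
\end{thebibliography}

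\end{document}
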